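# d + 1 OBSERVATIONS PER GAUSSIAN: THE EXACT THRESHOLD FOR AGNOSTIC REFERENCE SELECTION IN BURES–WASSERSTEIN REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bures–Wasserstein regression predicts a scalar from the transport map between a learned reference and a Gaussian input. Each input is usually seen only through a bag of $m$ observations, and the existing consistency guarantee assumes that the resulting error vanishes. This paper determines the smallest fixed bag size at which the guarantee is attainable. Consider dimension $d\ge2$ and a compact reference class containing two nonproportional covariances. A selection rule that is consistent for every law with finite second moments and nonsingular Gram matrices, correctly specified or not, exists if and only if $m\ge d+1$. With known means the threshold is $m\ge d$. Sufficiency rests on exactly unbiased estimators of the Gaussian transport map and its tensor products, with relative second moments bounded independently of dimension and conditioning. Under correct specification, fourth moments, a compact parameter set and a full-dimensional design, the corrected fit has excess risk $O(1/n)$ from $n$ bags of fixed size. Below the threshold, an arbitrarily small departure from a correctly specified model can move the optimal reference without changing the law of the data.

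## 1 INTRODUCTION

In regression on distributions, the number of units can often be increased more easily than the number of measurements per unit. Linearized optimal transport represents each distribution by its transport map from a reference (Wang et al., 2013). For Gaussian inputs, *Mind the Curvature* (Anonymous, 2027), called the source paper below, shows that a poor reference causes approximation error and proposes learning the reference from prediction residuals.

Proposition 1 of that paper proves that this selection is consistent when the input Gaussians are known. It is agnostic, meaning that it does not require a correct regression model. For estimated inputs it assumes that the error in the empirical moments tends to zero, and the authors note that this gives no guarantee at a fixed bag size. At fixed size the plug-in transport map is biased, and averaging over more bags does not remove the bias.

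Other guarantees also use growing samples within each distribution. This is the case for general distribution regression (Póczos et al., 2013; Szabó et al., 2016), for plug-in Gaussian transport maps (Flamary et al., 2019), and for random-matrix corrections of the Gaussian Wasserstein distance (Tiomoko & Couillet, 2019). For unrestricted inputs, bounded bags do not even identify a one-dimensional barycenter (Peng et al., 2026). Appendix D discusses further connections and the origins of the tools used here.

This paper shows exactly how far the fixed-bag extension can go. Its contributions are:

- **Unbiased transport features.** From $d+1$ observations, the Gaussian transport map and all its tensor products have unbiased estimators with dimension-free relative second moments. From $d$ observations the map has no unbiased estimator (Theorem 1).
- **Selection at a fixed bag size.** With $m\ge d+1$, corrected moments give the conclusion of the source proposition under its exact-input assumptions alone. With correct specification and the further conditions of Theorem 2(c), the excess risk is $O(1/n)$, even where the reference is not identified.
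- **A matching lower bound.** For $d\ge2$ and $m\le d$, no rule is agnostically consistent on a compact class containing two nonproportional references (Theorem 3).

## 2 Problem Setup

Let $M=\mathcal N(\mu,\Sigma)$ be a random nondegenerate Gaussian on $\mathbb R^d$ with law $P$, and let $Y$ be a scalar response. Given $(M,Y)$, the bag $X_1,\dots,X_m$ is i.i.d. from $M$. The data are $n$ independent copies of $(X_1,\dots,X_m,Y)$. Put

$$\bar X=\frac1m\sum_jX_j,\qquad V=\sum_j(X_j-\bar X)(X_j-\bar X)^\top,\qquad \nu=m-1 .$$

Given $M$, the matrix $V$ is Wishart with $\nu$ degrees of freedom and scale $\Sigma$, and is independent of $\bar X$. If all means are known to be zero, take $V=\sum_jX_jX_j^\top$ and $\nu=m$, and delete $\mu$ and $\bar X$ throughout. Every result below covers both cases.

For a reference covariance $S\succ0$, the transport matrix and the augmented feature are

$$A_S(\Sigma)=S^{-1/2}(S^{1/2}\Sigma S^{1/2})^{1/2}S^{-1/2},\qquad x_S(M)=(1,\mu,\operatorname{vech}A_S(\Sigma)).$$

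These coordinates span the same functions as the source paper's features with an intercept, for any reference mean. With $G_S=\mathbb E\,x_Sx_S^\top$ and $c_S=\mathbb E\,x_SY$, the profiled risk is

$$\mathcal R(S)=\min_w\mathbb E(Y-w^\top x_S)^2=\mathbb EY^2-c_S^\top G_S^{-1}c_S. \tag{1}$$

Positive multiples of $S$ give the same span and the same risk. Fix a compact class $\mathcal K\subset\mathrm{Sym}_{++}(d)$.

**Assumption 1.** $\mathbb E(Y^2+|\mu|^2+\operatorname{tr}\Sigma)<\infty$, and $G_S\succ0$ for all $S\in\mathcal K$.

Since $A_SSA_S=\Sigma$, we have $\|A_S\|_F^2\asymp\operatorname{tr}\Sigma$ uniformly on $\mathcal K$. Assumption 1 is therefore the exact-input hypothesis of the source proposition, and it makes $G_S$, $c_S$ and $\mathcal R(S)$ continuous.

The *regret* of a reference is $\mathcal E(S)=\mathcal R(S)-\min_{\mathcal K}\mathcal R$. A possibly randomized rule $\hat S_n\in\mathcal K$ is *consistent* if its regret tends to zero in probability. Equivalently, its distance to the set of minimizers does. A design $P$ is *full-dimensional* if it dominates a positive multiple of Lebesgue measure on some open set of parameters $(\mu,\Sigma)$. Such a design has $G_S\succ0$ whenever the moments exist. Unmarked matrix norms are operator norms.

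## 3 Methodology

### 3.1 Unbiased transport features

The function $\operatorname{tr}(SA_S(\Sigma))=\operatorname{tr}(S^{1/2}\Sigma S^{1/2})^{1/2}$ is strictly concave in $\Sigma$, so substituting the sample covariance underestimates it on average. To correct Equation 1, this bias must be removed from the features and from their pairwise products.

**Theorem 1 (Unbiased estimation of transport maps).**

*(a) Suppose $\nu\ge d$. Fix $S_1,\dots,S_k\succ0$ and write $\mathbf A(\Sigma)=A_{S_1}(\Sigma)\otimes\cdots\otimes A_{S_k}(\Sigma)$. There is a symmetric statistic $\widehat{\mathbf A}(V)$, unique up to null sets, with $\mathbb E_\Sigma\widehat{\mathbf A}=\mathbf A(\Sigma)$ for every $\Sigma\succ0$. The matrix $B=\mathbf A(\Sigma)^{-1/2}\widehat{\mathbf A}\,\mathbf A(\Sigma)^{-1/2}$ satisfies*

$$\mathbb E_\Sigma B^2\preceq3^kI,\qquad\text{and for }k=1,\qquad \mathbb E_\Sigma(B-I)^2\preceq\frac{2d}{\nu}I. \tag{2}$$

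*(b) If $\nu<d$, no statistic of the bag is unbiased for $A_S(\Sigma)$ on a nonempty open set of parameters.*

The bounds need no assumption on the eigenvalues of $\Sigma$ or of the references. The order $d/\nu$ is optimal: at $S=\Sigma=I$, the Cramér–Rao inequality gives $\mathbb E\|B-I\|_F^2\ge d(d+1)/(4\nu)$.

The proof, in Appendix A, identifies the functions that have square-integrable unbiased estimators with a reproducing kernel Hilbert space. It then shows that multiplication by $A_S$ is a bounded operator on this space, which handles all products at once. For $\nu=d+1$ the space is a Hardy space, where bounded holomorphic functions are multipliers. The endpoint $\nu=d$ requires an additional comparison argument.

### 3.2 Why a fixed bag size suffices

Let $\nu\ge d$ and set $\hat x_S=(1,\bar X,\operatorname{vech}\hat A_S)$. Define $\widehat{x_Sx_S^\top}$ by using $\hat x_S$ in the first row and column and making the replacements

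$$\mu\mu^\top\mapsto\bar X\bar X^\top-\frac{V}{m\nu},\qquad \mu\otimes A_S\mapsto\bar X\otimes\hat A_S,\qquad A_S\otimes A_S\mapsto\widehat{A_S\otimes A_S}. \tag{3}$$

Appendix B supplies versions that are analytic in $S$. Let $\hat G_S$, $\hat c_S$ and $\hat s$ be the averages of $\widehat{x_Sx_S^\top}$, $Y\hat x_S$ and $Y^2$ over the $n$ bags. The corrected loss and the corrected profiled risk are

$$\hat L_n(w,S)=\hat s-2w^\top\hat c_S+w^\top\hat G_Sw,\qquad \hat{\mathcal R}_n(S)=\hat s-\hat c_S^\top\hat G_S^{-1}\hat c_S .$$

Set $\hat{\mathcal R}_n\equiv0$ if some $\hat G_S$ with $S\in\mathcal K$ is not positive definite. For $\theta=(w,S)$, write $f_\theta=w^\top x_S$.

**Theorem 2 (Selection at a fixed bag size).** *Suppose $\nu\ge d$ is fixed and Assumption 1 holds.*

*(a) $\sup_{\mathcal K}|\hat{\mathcal R}_n-\mathcal R|\to0$ in probability. Every rule that minimizes $\hat{\mathcal R}_n$ up to $o_p(1)$ is consistent.*

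*(b) If $\mathbb E\{Y^4+|\mu|^4+(\operatorname{tr}\Sigma)^2\}<\infty$, the supremum is $O_p(n^{-1/2})$.*

*(c) Assume the moments in (b) and a full-dimensional design. Let $\Theta$ be a compact set of pairs $(w,S)$ with $S\in\mathcal K$, and suppose $\mathbb E(Y\mid M)=f_{\theta_\star}(M)$ for some $\theta_\star\in\Theta$. Any measurable minimizer $\hat\theta=(\hat w,\hat S)$ of $\hat L_n$ over $\Theta$ satisfies*

$$\mathbb E\,\mathcal E(\hat S)\le\mathbb E\|f_{\hat\theta}-f_{\theta_\star}\|_{L^2(P)}^2\le C/n, \tag{4}$$

*where $C$ may depend on the law, $d$, $m$ and $\Theta$, but not on $n$.*

In part (c), $\mathcal E$ is the geometric bias defined in the source paper. The order $1/n$ for the regression function is optimal even with exact inputs, as estimating the intercept under Gaussian noise shows. No nonsingular Hessian in $S$ is required, so the result includes the cases where the leading coefficient of the source paper's risk expansion vanishes.

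### 3.3 When smaller bags cannot select the reference

The absence of an unbiased estimator would not by itself exclude a consistent one. The next result excludes all rules. Call two laws of $(M,Y)$ *indistinguishable* if they have the same design $P$ and give the same law to $(X_1,\dots,X_m,Y)$.

**Theorem 3 (Impossibility below the threshold).** *Let $d\ge2$ and $\nu<d$. Let $P$ be any full-dimensional design with $\mathbb E(|\mu|^2+\operatorname{tr}\Sigma)<\infty$.*

*(a) Suppose $\mathcal K$ contains two nonproportional matrices. There are $c>0$ and finitely many indistinguishable laws $Q_1,\dots,Q_N$, with design $P$ and $Y\in\{-1,1\}$, such that for every $n$ and every rule,*

$$\max_j\ \mathbb E_{Q_j}\,\mathcal E_{Q_j}(\hat S_n)\ge c .$$

*(b) Let $S_\star$ be interior to $\mathcal K$. Let $Q_0$ have design $P$ and*

$$Y=\alpha+b^\top\mu+\operatorname{tr}\{WA_{S_\star}(\Sigma)\}+\epsilon,$$

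*where $W$ is symmetric and not a real multiple of $S_\star$, and $\epsilon$ is independent, centered, nondegenerate Gaussian noise. For every $\delta>0$ there is a law $Q$, indistinguishable from $Q_0$ and with $|dQ/dQ_0-1|\le\delta$, such that no reference is optimal under both laws.*

These conclusions hold even if the learner knows $P$. When $\nu<d$, the bag likelihood satisfies a differential equation of order $d$ in $\Sigma$ that the transport map does not satisfy. Appendix C computes the defect explicitly and shows that it separates nonproportional references.

**Corollary 1 (Exact threshold).** *Let $d\ge2$ and let the compact class $\mathcal K$ contain two nonproportional matrices. A rule that is consistent under every law satisfying Assumption 1 exists if and only if $m\ge d+1$. If the means are known to be zero, the condition is $m\ge d$.*

This combines Theorems 2(a) and 3(a).

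## 4 Conclusion and limitations

For Gaussian bags, agnostic reference selection becomes possible exactly when the sample covariance becomes nonsingular. Beyond that point, the bags need not grow with $n$.

The lower bound uses misspecified laws, as the source proposition permits. It does not settle whether smaller bags suffice when correct specification is promised, and its constant $c$ may be small. The upper bounds require exactly Gaussian bags and global minimization, approximate in Theorem 2(a). The unbiased estimators are given by convergent series, and no claim is made about their computational cost or positive definiteness. Finally, the risk concerns the regression function of $M$. Predicting from a new small bag incurs that bag's own sampling error.

## A Proof of Theorem 1(a)

### A.1 A multiplier bound

Let $K$ be a reproducing kernel. A matrix-valued function $\Phi$ has *multiplier norm* at most $C$ if $F\mapsto\Phi F$ has norm at most $C$ on the associated vector-valued Hilbert space. Equivalently,

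$$\{C^2I-\Phi(z)\Phi(z')^*\}K(z,z')$$

is a positive semidefinite kernel (Paulsen & Raghupathi, 2016). Such a bound therefore survives restriction of the domain, a change of variables, and multiplication of $K$ by positive factors $a(z)a(z')$. The multiplier norm is submultiplicative and dominates the supremum norm.

We use the following facts about complex symmetric $d\times d$ matrices $Z$ with $\|Z\|<1$ (Faraut & Korányi, 1994, Chapters XI–XIII).

1. The polynomials in $Z$ decompose into irreducible spaces $\mathcal P_\kappa$ under congruence, indexed by partitions $\kappa$ with at most $d$ rows. Elements of $\mathcal P_\kappa$ are homogeneous of degree $|\kappa|$.
2. For $\lambda>(d-1)/2$, the space $\mathcal H_\lambda$ with kernel $\det(I-Z\bar Z')^{-\lambda}$ is the orthogonal sum of the $\mathcal P_\kappa$. On $\mathcal P_\kappa$, its squared norm is the squared Fischer norm, which does not depend on $\lambda$, divided by
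$$(\lambda)_\kappa=\prod_{(i,j)\in\kappa}\Big(\lambda+j-1-\frac{i-1}2\Big).$$
3. For $\lambda=(d+1)/2$, the norm of a polynomial is its $L^2$ norm under the invariant probability measure on symmetric unitary matrices.

We also use Pieri's rule: a linear function times an element of $\mathcal P_\kappa$ lies in the sum of the spaces $\mathcal P_{\kappa'}$ in which $\kappa'$ adds one box to $\kappa$.

**Lemma 1.** *The matrix function $Z$ has multiplier norm at most $\sqrt2$ on $\mathcal H_{d/2}\otimes\mathbb C^d$.*

*Proof.* Let $\mathsf M$ be multiplication by $Z$. By fact 3, it is an isometry on $\mathcal H_{(d+1)/2}\otimes\mathbb C^d$. Assign to the box $(i,j)$ the number $x=j-1+(d-i)/2\ge0$, and put

$$\omega(x)=\Big(\frac{x+1}{x+1/2}\Big)^{1/2}.$$

Let $J$ multiply $\mathcal P_\kappa$ by the product of $\omega(x)$ over the boxes of $\kappa$. By fact 2, $J$ is unitary from $\mathcal H_{d/2}$ to $\mathcal H_{(d+1)/2}$. By Pieri's rule, $J\mathsf MJ^{-1}$ is obtained from $\mathsf M$ by multiplying each block by $\omega(x)$, where $x$ belongs to the added box.

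On $[0,\infty)$ the function $\omega$ is log-convex and decreases from $\sqrt2$ to $1$. Pólya's criterion states that a continuous even function that is convex on $[0,\infty)$ and tends to zero is the Fourier transform of a finite positive measure. Apply it to $\omega(|x|)-1$ and add a unit mass at zero. This gives

$$\omega(|x|)=\int e^{\mathrm isx}\,d\varpi(s),\qquad \varpi\ge0,\quad\varpi(\mathbb R)=\sqrt2 .$$

Let $\mathsf U_s$ multiply $\mathcal P_\kappa$ by the product of $e^{\mathrm isx}$ over its boxes. Each $\mathsf U_s$ is unitary. Comparing blocks gives, on polynomials,

$$J\mathsf MJ^{-1}=\int\mathsf U_s\mathsf M\mathsf U_s^{-1}\,d\varpi(s).$$

The right side has norm at most $\sqrt2$, and polynomials are dense. ∎

### A.2 Unbiased estimators as a Hilbert space

First take $\nu=d$, and let $\mathsf W_\Sigma$ be the law of $V$. These laws are mutually equivalent. By uniqueness of Laplace transforms, they form a complete family on every open set of covariances.

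Fix $\Sigma_0\succ0$. On the domain $0\prec\Sigma\prec2\Sigma_0$, put $\Omega=\Sigma^{-1}-\frac12\Sigma_0^{-1}\succ0$ and $L_\Sigma=d\mathsf W_\Sigma/d\mathsf W_{\Sigma_0}$. A Gaussian integral gives

$$\mathbb E_{\Sigma_0}L_\Sigma L_{\Sigma'}=\Big(\frac{\det\Sigma_0}{\det\Sigma\,\det\Sigma'}\Big)^{d/2}\det(\Omega+\Omega')^{-d/2}. \tag{5}$$

By completeness, the $L_\Sigma$ span a dense subspace of $L^2(\mathsf W_{\Sigma_0})$. Hence $\varphi\mapsto(\Sigma\mapsto\mathbb E_\Sigma\varphi)$ is an isometry from $L^2(\mathsf W_{\Sigma_0})$ onto the Hilbert space with the kernel in Equation 5. The constant function $1$ has norm one. Write $\|\cdot\|_{\Sigma_0}$ for the multiplier norm on this space.

Suppose a function $h$ on the whole cone has $\|h\|_{\Sigma_0}<\infty$ for every $\Sigma_0$. Multiplying constants by $h$ yields an estimator $\hat h$ that is unbiased for $\Sigma\prec2\Sigma_0$ and satisfies

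$$\mathbb E_{\Sigma_0}|\hat hu|^2\le\|h\|_{\Sigma_0}^2|u|^2 \tag{6}$$

for every constant vector $u$. Any two of these domains overlap in an open set, so completeness shows that $\hat h$ does not depend on $\Sigma_0$. It is thus unbiased everywhere and satisfies Equation 6 at every $\Sigma_0$.

For $\nu>d$, write $V=\sum_{j\le\nu}\xi_j\xi_j^\top$ with independent $\xi_j\sim\mathcal N(0,\Sigma)$. Average the preceding estimator over all subsets of $d$ vectors, then condition on the sufficient statistic $V$. This preserves unbiasedness and Equation 6. It also multiplies the variance by at most $d/\nu$, by the variance bound for U-statistics (Hoeffding, 1948) and Jensen's inequality.

### A.3 The transport map is a multiplier

For $R\succ0$, set $\Omega_R=R^{-1/2}\Omega R^{-1/2}$ and $Z=(I-\Omega_R)(I+\Omega_R)^{-1}$. Then $\|Z\|<1$ and

$$I-ZZ'=2(I+\Omega_R)^{-1}(\Omega_R+\Omega_R')(I+\Omega_R')^{-1}.$$

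The kernel in Equation 5 is therefore $\det(I-ZZ')^{-d/2}$ up to positive factors $a(Z)a(Z')$. Lemma 1 gives, uniformly in $R$,

$$N_R:=R^{1/2}(\Omega+R)^{-1}R^{1/2}=\frac{I+Z}2,\qquad\|N_R\|_{\Sigma_0}\le\beta:=\frac{1+\sqrt2}2 .$$

Let $d\varrho(t)=\pi^{-1}t^{-1/2}dt$ on $(0,\infty)$ and $R_t=\frac12\Sigma_0^{-1}+tS$. Diagonalizing $S^{1/2}\Sigma S^{1/2}$ verifies the classical representation

$$A_S(\Sigma)=\int(\Sigma^{-1}+tS)^{-1}d\varrho(t)=\int R_t^{-1/2}N_{R_t}R_t^{-1/2}\,d\varrho(t). \tag{7}$$

The last integral converges absolutely in multiplier norm, since $\|R_t^{-1}\|=O\{(1+t)^{-1}\}$. With $A_0=A_S(\Sigma_0)$, the same representation gives $\int R_t^{-1}d\varrho=A_S(2\Sigma_0)=\sqrt2A_0$. For vector-valued elements $F,G$ of the Hilbert space, Cauchy–Schwarz now yields

$$\begin{aligned}|\langle A_0^{-1/2}A_SA_0^{-1/2}F,G\rangle|&\le\beta\int\|R_t^{-1/2}A_0^{-1/2}F\|\,\|R_t^{-1/2}A_0^{-1/2}G\|\,d\varrho\\&\le\sqrt2\,\beta\,\|F\|\,\|G\|.\end{aligned} \tag{8}$$

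Note that $2\beta^2<3$. A tensor product of $k$ normalized transport maps is a product of $k$ multipliers, one acting on each tensor factor. Its multiplier norm is therefore at most $3^{k/2}$.

Section A.2 gives the estimator and the first bound in Equation 2. Completeness gives uniqueness, and hence symmetry. For $k=1$ and $\nu=d$, we have $\mathbb E(B-I)^2=\mathbb EB^2-I\preceq2I$. The variance reduction in Section A.2 gives the second bound for all $\nu\ge d$. ∎

**Remark 1 (Series form).** For $p\in\mathcal P_\kappa$, the Wishart moment formula is $\mathbb E_\Sigma p(V)=2^{|\kappa|}(\nu/2)_\kappa\,p(\Sigma)$. When $\nu\ge d$ the factor is positive, so every polynomial has an explicit unbiased estimator. In the variable $Z=\Sigma_0^{-1/2}\Sigma\Sigma_0^{-1/2}-I$, Equation 5 equals $\det(I-ZZ')^{-d/2}$ exactly. By fact 2, the estimators of the Taylor polynomials of $\mathbf A$ at $\Sigma_0$ converge to $\widehat{\mathbf A}$ in $L^2(\mathsf W_{\Sigma_0})$.

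## B Proof of Theorem 2

### B.1 Analytic dependence on the reference

For a scalar function $h$ on the cone, put

$$\|h\|_*=\sup_{\Sigma_0\succ0}\|\Sigma_0\|^{-1/2}\|h\|_{\Sigma_0}.$$

Let $\mathfrak B$ be the space of functions $f(M)=\alpha+b^\top\mu+h(\Sigma)$ with finite norm $|\alpha|+|b|+\|h\|_*$. The decomposition is unique because $h(\Sigma)\to0$ as $\Sigma\to0$. Elements of $\mathfrak B$ are real analytic, since each $h$ is an expectation in an exponential family. With $\Lambda=1+|\mu|+\|\Sigma\|^{1/2}$, they satisfy $|f|\le\|f\|_{\mathfrak B}\Lambda$.

Apply Equation 6 to $h$ and to products $hh'$, and treat the mean as in Equation 3. This defines a linear statistic $U(f)$ and a symmetric bilinear statistic $U(f,g)$. They are conditionally unbiased for $f(M)$ and $f(M)g(M)$, and

$$\mathbb E\{U(f)^2\mid M,Y\}\le C\|f\|_{\mathfrak B}^2\Lambda^2,\qquad\mathbb E\{U(f,g)^2\mid M,Y\}\le C\|f\|_{\mathfrak B}^2\|g\|_{\mathfrak B}^2\Lambda^4. \tag{9}$$

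**Lemma 2.** *Near every $S\succ0$, each entry of the transport map is a power series in the reference that converges absolutely in $\mathfrak B$.*

*Proof.* For symmetric $E$, put $E_t=tR_t^{-1/2}ER_t^{-1/2}$. Since $R_t\succeq tS$, we have $\|E_t\|\le\|E\|/\lambda_{\min}(S)$. For small $E$, Equation 7 and the Neumann series give

$$A_{S+E}=\sum_{j\ge0}(-1)^j\int R_t^{-1/2}N_{R_t}(E_tN_{R_t})^jR_t^{-1/2}\,d\varrho(t).$$

By the argument for Equation 8, the $j$-linear form in $E$ that defines the $j$th term has multiplier norm at most $\sqrt2\,\|A_0\|\,\beta^{j+1}\lambda_{\min}(S)^{-j}$. Also, $A_0SA_0=\Sigma_0$ gives $\|A_0\|^2\le\|\Sigma_0\|/\lambda_{\min}(S)$. Expand $E$ in a basis. The coefficient with multi-index $\gamma$ then has $\|\cdot\|_*$-norm at most $C^{|\gamma|+1}$, entry by entry. ∎

### B.2 Uniform convergence

Consider a process $YU(f_\theta)$ or $U(f_\theta,g_\theta)$, where $f_\theta$ and $g_\theta$ are locally given by absolutely convergent power series in $\mathfrak B$. By Lemma 2, this covers every corrected moment and both parameter-dependent terms of the corrected loss.

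Near a point $\theta_0$, Equation 9 represents the process as $\sum_\gamma\eta_\gamma(\theta-\theta_0)^\gamma$. Under Assumption 1, $\|\eta_\gamma\|_{L^1}\le C^{|\gamma|+1}$. Under fourth moments, the same bound holds in $L^2$. The series thus converges almost surely on a complex polydisc of some fixed radius $r<1/C$ and defines an analytic version. Versions on overlapping neighborhoods agree almost surely, because they agree at rational points.

Let $\bar\eta_\gamma$ be the average over $n$ bags. On the polydisc, the centered empirical process is bounded by

$$\sum_\gamma r^{|\gamma|}\,|\bar\eta_\gamma-\mathbb E\eta_\gamma|. \tag{10}$$

Its expectation tends to zero by the $L^1$ law of large numbers and dominated convergence. Under fourth moments, Minkowski's inequality bounds its $L^2$ norm by $Cn^{-1/2}$.

Cover $\mathcal K$ by finitely many such neighborhoods. Then $\hat G_S\to G_S$ and $\hat c_S\to c_S$ uniformly in probability, at rate $n^{-1/2}$ in case (b). The same holds for $\hat s\to\mathbb EY^2$. The eigenvalues of $G_S$ are bounded away from zero on $\mathcal K$, so Equation 1 is uniformly Lipschitz near the true moments. This proves the uniform bounds. The regret of an approximate minimizer is at most $2\sup_{\mathcal K}|\hat{\mathcal R}_n-\mathcal R|$ plus its optimization error, which completes (a) and (b).

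### B.3 The fast rate

Write $F_\theta=f_\theta-f_{\theta_\star}$, and let $\Delta_n(\theta)$ be the centered empirical average of

$$-2YU(F_\theta)+U(F_\theta,f_\theta+f_{\theta_\star}). \tag{11}$$

The uncentered average is $\hat L_n(\theta)-\hat L_n(\theta_\star)$, and its mean is $\|F_\theta\|_{L^2(P)}^2$. Hence

$$\|F_{\hat\theta}\|_{L^2(P)}^2\le|\Delta_n(\hat\theta)|. \tag{12}$$

It remains to bound $|\Delta_n(\theta)|$ by a random multiple of $\|F_\theta\|_{L^2(P)}$.

Fix $\theta_0\in\Theta$. Let $\mathcal O$ be the ring of convergent complex power series at $\theta_0$, with maximal ideal $\mathfrak m$, and complexify $\mathfrak B$ and $U$. Three standard facts are needed (Gunning & Rossi, 1965, Chapter II).

- The ring $\mathcal O$ is Noetherian.
- Every ideal satisfies $\mathcal I=\bigcap_k(\mathcal I+\mathfrak m^k)$, by Krull's intersection theorem.
- Division is bounded. Given generators $a_1,\dots,a_q$ of $\mathcal I$, there are arbitrarily small compact complex neighborhoods $\mathcal N$ of $\theta_0$, each with a constant $C$, with the following property. If $g$ is holomorphic near $\mathcal N$ and its germ lies in $\mathcal I$, then $g=\sum_ja_jg_j$ on $\mathcal N$ with $\sup_{\mathcal N}|g_j|\le C\sup_{\mathcal N}|g|$.

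Let $\mathcal I$ be generated by the germs $\theta\mapsto\langle F_\theta,\phi\rangle_{L^2(P)}$ for $\phi\in L^2(P)$. Finitely many of these germs generate it. Call them $a_j$. For real $\theta$ near $\theta_0$, they satisfy $|a_j(\theta)|\le C\|F_\theta\|_{L^2(P)}$.

The functionals $\langle\cdot,\phi\rangle_{L^2(P)}$ separate points of $\mathfrak B$, because its elements are analytic and $P$ is full-dimensional. For each $k$, the Taylor series of $F_\theta$ defines an element of

$$\{\mathcal O/(\mathcal I+\mathfrak m^k)\}\otimes\mathfrak B,$$

whose first factor is a finite-dimensional algebra. All the separating functionals annihilate this element, so it is zero.

By linearity and bilinearity, the series in Equation 11 also vanishes modulo $\mathcal I+\mathfrak m^k$, almost surely. So does its mean, and hence so does $\Delta_n$. Intersecting over $k$ shows that $\Delta_n\in\mathcal I$ almost surely.

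Choose $\mathcal N$ inside the polydisc used in Equation 10. Bounded division gives

$$|\Delta_n(\theta)|\le C\,\|F_\theta\|_{L^2(P)}\sup_{\mathcal N}|\Delta_n|$$

for real $\theta\in\mathcal N$. A finite cover of $\Theta$ therefore yields a random variable $\Gamma_n$ with $\mathbb E\Gamma_n^2\le C/n$ and $|\Delta_n(\theta)|\le\Gamma_n\|F_\theta\|_{L^2(P)}$ on $\Theta$. Equation 12 gives $\|F_{\hat\theta}\|_{L^2(P)}\le\Gamma_n$. Finally, correct specification gives $\mathcal E(\hat S)=\min_w\|f_{w,\hat S}-f_{\theta_\star}\|_{L^2(P)}^2$, which proves Equation 4. ∎

## C Proofs of the lower bounds

### C.1 A differential equation for small bags

Let $\partial_\Sigma$ be the symmetric matrix gradient, normalized by $\partial_\Sigma e^{\operatorname{tr}T\Sigma}=Te^{\operatorname{tr}T\Sigma}$. Define

$$D=\det(\partial_\Sigma),\qquad\tilde D=\det\Big(\partial_\Sigma-\frac1{2m}\partial_\mu\partial_\mu^\top\Big),$$

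with $\tilde D=D$ when the means are known. The characteristic function of the bag is $\exp(\mathrm i\mu^\top\sum_jt_j-\frac12\sum_jt_j^\top\Sigma t_j)$. The operator $\tilde D$ multiplies it by

$$\det\Big\{-\frac12\sum_j(t_j-\bar t)(t_j-\bar t)^\top\Big\},$$

where the centering is omitted for known means. This matrix has rank at most $\nu$. If $\nu<d$, Fourier inversion shows that $\tilde D$ annihilates the bag density as a function of $(\mu,\Sigma)$.

For a smooth compactly supported function $v(\mu,\Sigma)$, put $\zeta=\tilde D^*v$, where $\tilde D^*$ is the formal adjoint. Integration by parts has two consequences. First, the signed mixture of bag laws with weight $\zeta$ is zero. Second,

$$\int\zeta\,\{\alpha+b^\top\mu+h(\Sigma)\}=\int v\,Dh \tag{13}$$

for every smooth $h$.

### C.2 The operator applied to transport features

Cayley's identity for symmetric matrices (Caracciolo et al., 2013) states that

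$$D(\det\Sigma)^s=s\Big(s+\frac12\Big)\cdots\Big(s+\frac{d-1}2\Big)(\det\Sigma)^{s-1}.$$

Differentiating at $s=0$ gives $D\log\det\Sigma=c_d/\det\Sigma$ with $c_d>0$. Since $(\Sigma^{-1}+R)^{-1}=\partial_R\log\det(I+R\Sigma)$, applying $D$ entrywise gives

$$D(\Sigma^{-1}+R)^{-1}=\partial_R\frac{c_d}{\det(\Sigma+R^{-1})}=c_d\,\frac{R^{-1}(\Sigma+R^{-1})^{-1}R^{-1}}{\det(\Sigma+R^{-1})}.$$

The $\Sigma$-derivatives of the first integrand in Equation 7 are locally uniformly $O\{(1+t)^{-1}\}$, so $D$ passes under the integral. With $T=S^{-1}$ and $s=1/t$,

$$DA_S=\frac{c_d}\pi\int_0^\infty\frac{T(\Sigma+sT)^{-1}T}{\det(\Sigma+sT)}\,s^{1/2}ds\succ0. \tag{14}$$

*Proof of Theorem 1(b).* Suppose a statistic is integrable on an open parameter set. Its expectation may be differentiated under the integral there, as in any exponential family. For $\nu<d$ the expectation is therefore annihilated by $\tilde D$. Equation 14 gives $\tilde DA_S=DA_S\ne0$. ∎

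Write $h_{S,W}=\operatorname{tr}(WA_S)$ for symmetric $W$. Let $\partial_Hh_{S,W}$ be its derivative in $S$ along a symmetric matrix $H$.

**Lemma 3.** *Let $d\ge2$. The following hold on every nonempty open set of covariances.*

*(i) If $S$ and $S'$ are not proportional and $Dh_{S,W}=Dh_{S',W'}$, then $W=W'=0$.*

*(ii) If neither $W$ nor $H$ is a real multiple of $S$, then $D\partial_Hh_{S,W}\ne Dh_{S,W'}$ for every $W'$.*

*Proof.* For $R\succ0$, a Gaussian integral gives

$$\frac{R^{-1}}{\det R}=\pi^{-d}\int_{\mathbb R^{d\times2}}\Xi\Xi^\top e^{-\operatorname{tr}R\Xi\Xi^\top}d\Xi .$$

Insert this in Equation 14 and integrate over $s$. For a constant $c_d'>0$,

$$Dh_{S,W}(\Sigma)=c_d'\int_{\mathbb R^{d\times2}}\frac{\operatorname{tr}(TWT\,\Xi\Xi^\top)}{\{\operatorname{tr}(T\Xi\Xi^\top)\}^{3/2}}\,e^{-\operatorname{tr}\Sigma\Xi\Xi^\top}d\Xi .$$

The fraction and its $S$-derivative are $O(\|\Xi\|_F^{-1})$. The integral therefore converges absolutely and may be differentiated in $S$.

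The fraction is a continuous function of $\Xi\Xi^\top\ne0$. By uniqueness of Laplace transforms, a linear relation among these integrals on an open set forces the same relation among the fractions. Evaluate it at $\Xi=(u,0)$ and write $q_R(u)=u^\top Ru$. For $d\ge2$, a positive definite quadratic form is irreducible in $\mathbb R[u]$, and hence prime.

In (i), with $T'=S'^{-1}$, squaring the relation gives

$$q_{TWT}^2\,q_{T'}^3=q_{T'W'T'}^2\,q_T^3 .$$

If the two sides were nonzero, $q_T$ would have even multiplicity on the left and odd multiplicity on the right. Thus $W=W'=0$.

In (ii), the derivative of the fraction has the form

$$\frac{q_{W_1}}{q_T^{3/2}}+\frac32\,\frac{q_{TWT}\,q_{THT}}{q_T^{5/2}}$$

for some symmetric $W_1$. If this equals $q_{TW'T}/q_T^{3/2}$, then $q_T$ divides $q_{TWT}\,q_{THT}$. That makes $W$ or $H$ a multiple of $S$. ∎

### C.3 Proof of Theorem 3

Choose an open set on which $P$ dominates a positive multiple of Lebesgue measure, and take all test functions $v$ with compact support in it. If a smooth function lies outside a given finite-dimensional space of smooth functions on this set, some test function annihilates the space but not the function.

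*Part (a).* Fix $S\in\mathcal K$ and choose $S'\in\mathcal K$ not proportional to it. By Lemma 3(i) and Equation 13, there is $\zeta=\tilde D^*v$ with

$$\int\zeta\,x_S=0,\qquad\int\zeta\,x_{S'}\ne0 .$$

Rescale $\zeta$ so that $|\zeta|\,dM\le P$, where $dM$ is Lebesgue measure in $(\mu,\Sigma)$. Define

$$Q^S(dM,Y=y)=\tfrac12\{P(dM)+y\,\zeta(M)\,dM\},\qquad y=\pm1 .$$

This law has design $P$. By Section C.1, $Y$ is a fair sign independent of the bag, so all the laws $Q^S$ are indistinguishable.

Under $Q^S$, Equation 1 gives $\mathcal R(S)=1>\mathcal R(S')$. The regret is therefore bounded away from zero on a neighborhood of $S$. Finitely many such neighborhoods cover $\mathcal K$. For the corresponding laws $Q_1,\dots,Q_N$, there is $c_0>0$ with $\sum_j\mathcal E_{Q_j}\ge c_0$ throughout $\mathcal K$. Any rule has the same distribution under all these laws. Taking expectations proves the claim with $c=c_0/N$.

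*Part (b).* Let $f_\star$ be the regression function of $Q_0$ and $\sigma^2$ its noise variance. A reference $S$ is optimal under $Q_0$ only if $f_\star$ lies in the span of $x_S$ almost surely, and hence on the chosen open set. Applying $D$ and Lemma 3(i), with $W\ne0$, shows that $S$ is proportional to $S_\star$.

Choose a symmetric $H$ that is not a multiple of $S_\star$. Lemma 3(ii) and Equation 13 give $\zeta=\tilde D^*v$ with

$$\int\zeta\,x_{S_\star}=0,\qquad\int\zeta\,\partial_Hh_{S_\star,W}=1 .$$

Take a continuous compactly supported $\chi$ on $\mathbb R$ with $\int\chi=0$ and $\int y\chi(y)\,dy=1$. For small $\tau>0$,

$$Q=Q_0+\tau\,\zeta(M)\chi(y)\,dM\,dy$$

is a probability law with $|dQ/dQ_0-1|\le\delta$. Its design is $P$ because $\int\chi=0$. Its observed law equals that of $Q_0$ by Section C.1. Since also $\int\zeta=0$, every predictor $f$ satisfies

$$\mathbb E_Q(Y-f)^2=\sigma^2+\|f-f_\star\|_{L^2(P)}^2-2\tau\int\zeta f. \tag{15}$$

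In particular, every positive multiple of $S_\star$ has profiled risk $\sigma^2$ under $Q$.

Now replace $S_\star$ by $S_\star+sH$ in $f_\star$, keeping $\alpha$, $b$ and $W$ fixed, and call the result $f_s$. Lemma 2 gives $\|f_s-f_\star\|_{L^2(P)}=O(|s|)$. Equation 15 becomes

$$\mathbb E_Q(Y-f_s)^2=\sigma^2-2\tau s+O(s^2).$$

For small $s>0$ this is less than $\sigma^2$, and $S_\star+sH\in\mathcal K$. No multiple of $S_\star$ is therefore optimal under $Q$. ∎

## D FURTHER CONNECTIONS TO UNBIASED ESTIMATION AND GROUPED DATA

**Measurement error.** Replacing a loss by a conditionally unbiased version is the corrected-score principle of Stefanski (1989) and Nakamura (1990). Its difficulty is that the correction need not exist. Theorem 1 settles existence for Bures–Wasserstein features and supplies the moment bounds needed to optimize over the reference.

**Unbiased estimation.** Olkin & Pratt (1958) constructed unbiased estimators of correlation coefficients, which are also nonpolynomial functions of a Gaussian covariance. The Hilbert space of Section A.2 follows Barankin (1949) and Parzen (1959). Bińkowski et al. (2018) exclude unbiased estimation of the Fréchet distance over classes that contain Gaussian mixtures. For exactly Gaussian samples, Theorem 1 gives an unbiased estimator of the squared Wasserstein distance to a known Gaussian, because the only nonpolynomial term of that distance is $-2\operatorname{tr}(SA_S)$.

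**Symmetric domains.** Boundedness of coordinate multiplication on the spaces $\mathcal H_\lambda$ is known (Arazy & Zhang, 2003). Lemma 1 proves the dimension-free matrix bound needed here. The step specific to transport is to combine it with the congruence invariance of the kernel and the resolvent integral in Equation 7.

**Grouped data.** Vandermeulen & Scott (2019) show that groups of size $2k-1$ identify mixtures of $k$ arbitrary distributions, and that this size is sharp. In the present problem the mixing law is unrestricted and the components are Gaussian, so the threshold is set by the dimension.
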